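# How far can the provisional best slide in selection with minimum switching?

Claude

*Autonomous unpublished manuscript*

---

Selection algorithms with minimum switching compare each configuration, once, against a stored estimate of the provisional best. We ask what happens when that estimate is made more precise, by giving each provisional best $\gamma$ times the sample limit of a challenger. Suppose that each new provisional best overwrites the stored estimate, that samples are independent and normal, and that the first stage has at least $(\ln k)^2$ samples from each of $k$ configurations. For $\gamma=1$ and a fixed or random order, a nearly best configuration is selected with probability tending to one as $k\to\infty$. For every $\gamma>1$, the worst-case loss diverges. We find its exact order, $k^{1-1/\gamma}(\ln k)^{1/(2\gamma)-3/2}$, for a fixed order, and its exact leading constant for a random order. We also show that the Hong–Nelson algorithm does not guarantee a nearly best selection. With 500 configurations and widely separated variances, its success probability can be below 0.02 at the nominal level 0.95. Osogami's algorithm, whose stored estimate never decreases, does have the guarantee for all sufficiently large $k$ at each fixed first-stage size.

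Categories and Subject Descriptors: I.6.1 [Simulation and Modeling]: Simulation Theory

General Terms: Theory

Additional Key Words and Phrases: Ranking and selection, switching, good selection, indifference zone, winner's curse

---

## 1. INTRODUCTION

When the configurations of a system are compared by simulation, moving from one configuration to another can cost much more than taking a sample. Hong and Nelson [2005] and Osogami [2009] therefore design algorithms, called HN and TSSD, that return to each configuration at most once after a first stage. Both maintain a provisional best and an estimate of its mean, which we call the *benchmark*. Every other configuration challenges the benchmark in a sequential test, and a challenger that wins becomes the provisional best.

One benchmark may be used in many tests, so it is natural to spend extra samples on it. HN does so: a provisional best receives enough samples for its most demanding opponent. TSSD gives it only the sample limit of its own test. The algorithms also update the benchmark differently. HN replaces the old benchmark with the new one, whereas TSSD keeps the larger of the two. Osogami [2009, Section 2.1] needs the latter rule in his proof but regards it as unimportant for how the algorithms behave.

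Our goal is to determine how these two choices interact. Can a more precise benchmark make the selection worse, and by how much?

The question concerns the guarantee of *good selection*: with probability at least $1-\alpha$, the selected mean should be within $\delta$ of the largest, whatever the means are. Eckman and Henderson [2021] explain how this differs from the classical guarantee, which assumes that the best configuration leads all others by $\delta$. Osogami [2009, Appendix B] points out the difficulty. The best configuration may lose to a nearly best one, which may lose to a poor one. He observes that the published argument for HN does not appear to cover such chains, but he gives no counterexample. His bound for TSSD covers a range of parameters, and he notes that it fails for large $k$.

Related effects are known elsewhere. Maiti et al. [2020] give a counterexample to a streaming bandit algorithm that resamples its stored arm for every comparison, and they repair it by reusing the stored mean. Arnold and Beyer [2002] and Antipov and Doerr [2025] show that evolutionary algorithms can benefit from not re-evaluating a noisy parent. These works contrast a reused estimate with a refreshed one. In our setting the estimate is always reused, and only its precision changes.

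The primary contribution of this paper is a sharp answer for independent normal samples, as $k\to\infty$ with a first stage of size at least $(\ln k)^2$. Let a provisional best receive $\gamma$ times the sample limit of a challenger, and let the benchmark be replaced at every win. If the order of the challengers does not depend on the data, then $\gamma=1$ is safe. For every $\gamma>1$, the worst-case probability of good selection tends to zero. We prove matching upper and lower bounds on the loss for both a fixed order and a random order. The lower bounds persist when the configurations are sorted by their first-stage means.

A secondary contribution concerns the two published algorithms. HN does not guarantee good selection, even when the variances are restricted to lie within any prescribed factor greater than one. TSSD does guarantee it for all sufficiently large $k$, for each fixed $\alpha$ and first-stage size.

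Section 2 presents the algorithms and the main theorems, and Section 3 treats HN. The proofs are in Appendices A–C, with technical lemmas in Appendix D.

## 2. THE ALGORITHMS AND THEIR PROPERTIES

Configuration $\pi_i$, for $1\le i\le k$, produces normal samples with unknown mean $\mu_i$ and unknown variance $\sigma_i^2>0$. All samples are independent. Let $\pi_b$ have the largest mean, let $\mathcal B=\{\pi_i:\mu_i>\mu_b-\delta\}$, and let $\mathcal W$ contain the other configurations. The *loss* $\Lambda$ is $\mu_b$ minus the selected mean, so a good selection is the event $\Lambda<\delta$. Throughout, $0<\alpha<1/2$.

We study two algorithms, KEEP($\gamma$) and REPLACE($\gamma$), which are specified in Section 2.1. They differ only in whether the benchmark can decrease. The order of the challengers may be

- *fixed* in advance,
- *shuffled* uniformly at random, independently of the samples, or
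- *sorted* by decreasing first-stage sample mean.

TSSD is KEEP(1) in sorted order. We write $n_0$ for the first-stage size and use the following regime.

**Condition (A).** The parameters $\alpha$ and $\gamma$ are fixed, $k\to\infty$, and $n_0\ge(\ln k)^2$.

For $\gamma>1$, define

$$\kappa=1-\frac1\gamma,\qquad \Delta_k^{\rm fix}=\delta\,k^{\kappa}(\ln k)^{\frac1{2\gamma}-\frac32},\qquad \Delta_k^{\rm rnd}=\delta\sqrt{\frac{\kappa\ln k}{8\ln\ln k}}.$$

**THEOREM 2.1.** *Assume (A).*

*(i) For REPLACE(1) in fixed or shuffled order, $\Pr(\Lambda<\delta)\to1$ uniformly over all means and variances.*

*(ii) Let $\gamma>1$ and $\epsilon>0$. There are constants $0<c<C$ such that the following hold for REPLACE($\gamma$) in fixed order and all large $k$. For all means and variances, $\Pr(\Lambda>C\Delta_k^{\rm fix})\le\epsilon$. For some means and a common variance, $\Pr(\Lambda\ge c\Delta_k^{\rm fix})\ge1-\epsilon$. The lower bound also holds in sorted order, with unequal variances.*

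**THEOREM 2.2.** *Assume (A), and let $\gamma>1$ and $\epsilon>0$. The following hold for REPLACE($\gamma$) in shuffled order and all large $k$. For all means and variances,*

$$\Pr\big(\Lambda>(1+\epsilon)\Delta_k^{\rm rnd}\big)\le\epsilon .$$

*For some means and a common variance,*

$$\Pr\big(\Lambda\ge(1-\epsilon)\Delta_k^{\rm rnd}\big)\ge1-\epsilon .$$

*The lower bound also holds in sorted order, with a common variance.*

**THEOREM 2.3.** *Run KEEP($\gamma$) in any order, which may depend on the samples.*

*(i) For each $\alpha$ and $n_0\ge2$, there is a $k_0$ such that $\Pr(\Lambda<\delta)\ge1-\alpha$ for all $k\ge k_0$, all $\gamma\ge1$, and all means and variances.*

*(ii) Under (A), $\Pr(\Lambda<\delta)\to1$ uniformly over all means and variances.*

*Both statements also hold for REPLACE($\gamma$) if the means are restricted so that $\mathcal B=\{\pi_b\}$.*

The last sentence shows that the classical indifference-zone criterion cannot detect the failures in Theorems 2.1 and 2.2.

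### 2.1 The KEEP and REPLACE algorithms

Let $\bar X_i^{(r)}$ be the mean of the first $r$ samples from $\pi_i$. Stage 1 takes $n_0$ samples from every configuration and computes the sample variances $S_i^2$. Put $\nu=n_0-1$ and $V_i=S_i^2/\sigma_i^2$, so that the $V_i$ are independent $\chi^2_\nu/\nu$ variables.

We write $Z$ for a standard normal variable, $\phi$ for its density, and $\bar\Phi(x)=\Pr(Z>x)$. We write $L$ for a standard logistic variable, so $\Pr(L>x)=1/(1+e^x)$. When $Z$, $L$, and the $V_i$ appear together, they are independent.

The confidence parameter is that of TSSD. It is the smallest $h$ with $\eta(h)\le\alpha/(k-1)$, where

$$\eta(h)=\Pr\left(\frac Zh\sqrt{\frac1{V_1}+\frac1{V_2}}+\frac{L}{h^2V_1}>1\right).\tag{1}$$

Integrating out $L$ gives the expression in Inequality (2) of [Osogami 2009]. Under (A), $h^2\sim4\ln k$ (Lemma D.1). Define

$$n_i=\frac{h^2S_i^2}{\delta^2},\qquad N_i=\max\{n_0,\lceil n_i\rceil\},\qquad W_i(r)=\frac\delta2\Big(\frac{n_i}r-1\Big)^+,\qquad Y_i=\bar X_i^{(\lceil\gamma N_i\rceil)}.$$

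In Stage 2, the first configuration in the order becomes the provisional best, and its value $Y_i$ becomes the benchmark $M$. Each later $\pi_i$ is examined at $r=n_0,\dots,N_i$ until $|\bar X_i^{(r)}-M|>W_i(r)$. It *wins* if $\bar X_i^{(r)}>M$ at that time, and it *loses* otherwise. A winner becomes the provisional best and is sampled until $Y_i$ is available. The benchmark is then updated by

$$\text{KEEP: }M\leftarrow\max\{M,Y_i\},\qquad\qquad\text{REPLACE: }M\leftarrow Y_i .$$

The last provisional best is selected. We ignore ties, which have probability zero.

### 2.2 Scores and the role of the benchmark

We use Anderson's formula in the following form, which is equivalent to Lemma 2.2 of [Osogami 2009].

**LEMMA 2.4** (Corollary 4.4 of [Anderson 1960]). *Let $B$ be a standard Brownian motion, $c>0$, and $d\in\mathbb R$. The process $B(t)+dt$ leaves the triangle $\{|z|<c(1-t),\ 0\le t\le1\}$ through the upper edge with probability $\Pr(Z+L/(2c)>-d)$.*

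The next lemma summarizes all possible tests of one challenger in a single number. Li et al. [2023] use a reduction of a similar kind for greedy selection. Let

$$s_i^2=\frac{\sigma_i^2}{\max\{n_0,n_i\}}\le\frac{\delta^2}{h^2V_i}.$$

**LEMMA 2.5.** *There is a* score *$\theta_i$, determined by the samples of $\pi_i$, such that $\pi_i$ wins against every benchmark below $\theta_i$ and loses against every benchmark above it. Given $S_i^2$, the following hold.*

*(a) $Y_i$ is normal with mean $\mu_i$ and variance $s_i^2/\gamma_i$, where $\gamma\le\gamma_i\le\gamma+(\gamma+1)/n_0$.*

*(b) $G_i=\theta_i-Y_i$ is symmetric about zero and independent of $Y_i$.*

*(c) For $x\ge0$, $\Pr(\theta_i-\mu_i>s_ix)\le\Pr\big(Z+L/(h\sqrt{V_i})>x\big)$.*

The following heuristic explains the threshold at $\gamma=1$. Measure errors in units of $\delta/h$. A benchmark that overestimates its mean by $y$ survives about $1/\bar\Phi(y)$ challengers of the same mean. Since $y$ has variance about $1/\gamma$, this survival time has a finite mean exactly when $\gamma>1$, and its largest value in $k$ trials is about $k^{1/\gamma}$.

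For $\gamma=1$, one lucky benchmark can therefore survive the whole run. For $\gamma>1$, every benchmark is displaced much sooner, and the provisional best can follow a slowly decreasing sequence of means for about $k^{1-1/\gamma}$ steps. The extra samples remove the overestimation that protected the selection.

## 3. CONSEQUENCES FOR THE HONG–NELSON ALGORITHM

By HN we mean the minimum switching sequential procedure of Hong and Nelson [2005], with Fabian's bound and boundary slope $\delta/2$. Let $S_{ij}^2$ be the sample variance of the Stage 1 differences between $\pi_i$ and $\pi_j$, and put

$$g^2=\nu\left\{\big[2-2(1-\alpha)^{1/(k-1)}\big]^{-2/\nu}-1\right\},\qquad n_{ij}=\frac{g^2S_{ij}^2}{\delta^2}.$$

In the notation of [Osogami 2009], $2g^2=(h^{\rm HN})^2$. The algorithm has three steps.

1. Discard $\pi_i$ if $n_0(\bar X_j^{(n_0)}-\bar X_i^{(n_0)})>\frac\delta2(n_{ij}-n_0)^+$ for some $j$. Sort the remaining configurations by decreasing Stage 1 mean. The first is the provisional best.
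2. Sample each new provisional best $\pi_i$ until it has at least $\max_j\lceil n_{ij}\rceil$ samples, taking no further samples once it does. Let $\tilde Y_i$ be the mean of its Stage 2 samples.
3. For the next challenger $\pi_j$, let $\tilde X_j^{(r)}$ be the mean of its first $r$ Stage 2 samples. Monitor
$$n_0\big(\bar X_j^{(n_0)}-\bar X_i^{(n_0)}\big)+r\big(\tilde X_j^{(r)}-\tilde Y_i\big)\tag{2}$$
until its absolute value reaches $\frac\delta2(n_{ij}-n_0-r)^+$. If (2) is then positive, $\pi_j$ becomes the provisional best. Otherwise $\pi_j$ is discarded.

The maximum in step 2 may be taken over all other configurations or over those still to be examined. Our proof covers both conventions.

**THEOREM 3.1.** *HN has the following properties.*

*(i) Let $k=500$, $n_0=10$, $\alpha=0.05$, and $\mu_i=-(i-1)\delta/400$. There are variances for which $\Pr(\Lambda<\delta)<0.02$.*

*(ii) Fix $\alpha$ and $n_0\ge3$. There are $c>0$ and, for each $k$, means and variances such that*
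$$\Pr\big(\Lambda\ge c\,\delta\,k^{1-1/(n_0-1)}/\ln k\big)\to1\quad\text{as }k\to\infty .$$

*(iii) Fix $\alpha$, $\rho>1$, and $\epsilon>0$. For every large $k$ and every $n_0$ sufficiently large given $k$, there are means and variances such that $\Pr(\Lambda<\delta)<\epsilon$, where one configuration has variance $\rho\sigma^2$ and all the others have variance $\sigma^2$.*

Parts (i) and (ii) use extremely unequal variances, which make the benchmark almost exact. Part (iii) shows that such variances are not essential. A single poor configuration with a slightly larger variance makes HN behave like REPLACE($\gamma$) with $\gamma=(1+\rho)/2$. The theorem does not affect the guarantee of HN when $\mathcal B=\{\pi_b\}$.

## 4. CONCLUSION

For many configurations, a large first stage, and a data-independent order, a benchmark that can decrease is safe at $\gamma=1$ and unsafe at every $\gamma>1$. Keeping the larger benchmark removes the failure in every order. The rule that TSSD adopts for the sake of its proof thus becomes necessary for good behavior once the provisional best receives extra samples.

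Our results are worst-case statements, and the lower bounds use large variances. The loss in shuffled order diverges very slowly. We prove no upper bound for REPLACE in sorted order when $|\mathcal B|\ge2$. The constant $k_0$ in Theorem 2.3 is not explicit, so that theorem does not settle the guarantee of TSSD for every $k$.

---

## A. PROOF OF THEOREM 2.1 FOR A FIXED ORDER

In the proofs, $c$ and $C$ denote positive constants that may change from line to line. They do not depend on $k$, the means, or the variances.

Say that $\pi_i$ *blocks at level $q$* if $\min\{\theta_i,Y_i\}>q$ and $\theta_j\le q$ for every $\pi_j$ examined after $\pi_i$. In that case, the benchmark of REPLACE exceeds $q$ after $\pi_i$ is examined. Indeed, either it becomes $Y_i$ or it already exceeded $\theta_i$. All later challengers then lose. Hence

$$\text{if some configuration blocks at level }q,\text{ then the selected }\pi_j\text{ has }Y_j>q.\tag{3}$$

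For the upper bounds here and in Appendix B, we condition on the sample variances. By Lemma D.1, we may assume that $V_i=1+o(1)$ uniformly in $i$. Then $s_i\le(1+o(1))\delta/h$ and $h^2\sim4\ln k$. Lemma 2.5 and a union bound show that, with probability $1-o(1)$,

$$\max_i|Y_i-\mu_i|\le0.75\,\delta\qquad\text{and}\qquad\theta_b\ge\mu_b-0.1\,\delta.\tag{4}$$

### A.1 Upper bound

Let $\gamma\ge1$, and index the configurations in the order of examination. Define $y>0$ by $ke^{-\gamma y^2/2}=y$, so that $y^2\sim(2/\gamma)\ln k$. Put $v=e^{-y^2/2}/y^2$. We first show that, for all $i$ and all real $q$,

$$\mathbb E\big[(\theta_i-q)^+;\,Y_i\le q\big]\le\frac{C\delta}h\Big\{v+(1+kv)\Pr\big(\min\{\theta_i,Y_i\}>q\big)\Big\}.\tag{5}$$

Write $q=\mu_i+s_ix$ and $\lambda=h\sqrt{V_i}$. For large $k$ we have $y\le0.8\lambda$. We use Lemma 2.5(c), the bound $\Pr(L>t)\le e^{-t}$, and a split according to whether $Z>x$. For $1\le x\le y$, these give

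$$\frac{\mathbb E(\theta_i-q)^+}{s_i}\le\mathbb E(Z-x)^++\frac{\bar\Phi(x)}\lambda+\frac1\lambda\int_0^\infty\phi(x-t)e^{-\lambda t}\,dt\le\frac{5\phi(x)}{x^2}.\tag{6}$$

The last step uses $\phi(x-t)\le\phi(x)e^{xt}$. By Lemma 2.5(a) and (b), for every $x$,

$$\Pr\big(\min\{\theta_i,Y_i\}>q\big)\ge\tfrac12\bar\Phi(\sqrt{\gamma_i}\,x).\tag{7}$$

There are three cases.

- If $x\ge y$, then (6) at $y$ bounds the left side of (5) by $Cs_iv$.
- If $x\le1$, the left side of (5) is at most $\mathbb E|\theta_i-Y_i|\le Cs_i$, and (7) is bounded below by a positive constant.
- If $1\le x\le y$, then $(\gamma_i-\gamma)x^2=o(1)$ by (A), so (7) is at least $ce^{-\gamma x^2/2}/x$. The ratio of (6) to this bound is at most $Ce^{(\gamma-1)x^2/2}/x$. This function is log-convex, so it is largest at an endpoint. At $x=y$ it equals $Ckv$.

This proves (5).

We now reveal the configurations in reverse order. Fix $D>0.1\delta$ and let

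$$q_i=\max\big\{\mu_b-D,\ \theta_{i+1},\dots,\theta_k\big\},\qquad0\le i\le k.$$

Let $E_i=\{\min\{\theta_i,Y_i\}>q_i\}$. On $E_i$, configuration $\pi_i$ blocks at level $q_i\ge\mu_b-D$. Let $F_i$ be the event that none of $E_{i+1},\dots,E_k$ occurs, and set

$$R=\sum_{i=1}^k\mathbf 1_{F_i}\,(\theta_i-q_i)^+\,\mathbf 1\{Y_i\le q_i\}.$$

The pair $(F_i,q_i)$ is independent of the samples of $\pi_i$, and the events $F_i\cap E_i$ are disjoint. Summing (5) therefore gives

$$\mathbb ER\le C(1+kv)\,\delta/h.$$

If no $E_i$ occurs, then $\theta_i>q_i$ implies $Y_i\le q_i$ for every $i$. The sum then telescopes to $R=q_0-q_k\ge\theta_b-\mu_b+D$. By (3), (4), and Markov's inequality,

$$\Pr(\Lambda>D+0.75\delta)\le\frac{C(1+kv)\,\delta/h}{D-0.1\delta}+o(1).\tag{8}$$

For $\gamma=1$, we have $kv=1/y\to0$. Taking $D=0.2\delta$ proves part (i) for a fixed order, and a shuffled order is a mixture of fixed orders.

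For $\gamma>1$, we have $kv=k^{\kappa}y^{1/\gamma-2}$, so $(1+kv)\delta/h$ is of order $\Delta_k^{\rm fix}$. Taking $D$ to be a large multiple of $\Delta_k^{\rm fix}$ proves the upper bound in part (ii).

### A.2 Lower bound, with and without sorting

Fix $\epsilon>0$. Now define $y$ by $ke^{-\gamma y^2/2}=\epsilon y$, and again put $v=e^{-y^2/2}/y^2$. Take

$$\mu_i=-(i-1)\,v\,\delta/h.$$

For the fixed order $1,\dots,k$, let a common variance tend to infinity. For the sorted order, take $\sigma_i=\Sigma^i$ and let $\Sigma\to\infty$. In both cases $k$ and $n_0$ are held fixed during this limit.

In the sorted case, the following holds with probability tending to one: for all $j>i$, if the Stage 1 mean of $\pi_j$ is below $\mu_j$, then $\pi_j$ is examined after $\pi_i$. These signs are independent and fair. In the limit, they are also independent of the scores and benchmarks (Lemma D.2).

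If $\pi_i$ is selected, no later score exceeds $Y_i$. Lemma D.2 thus gives, for either order,

$$\limsup\Pr(\pi_i\text{ is selected})\le\mathbb E\exp\Big(-\frac12\sum_{j=1}^{k-i}\bar\Phi(\hat Y^++jv)\Big),\tag{9}$$

where $\sqrt\gamma\,\hat Y$ has Student's distribution with $\nu$ degrees of freedom.

Let $i\le k/2$ and $J=\lfloor1/(yv)\rfloor$. Since $\gamma>1$, we have $J\le k/2$ for large $k$. Suppose $\hat Y^+=y-u$ with $0\le u\le y$. Using $\bar\Phi(z)\ge\phi(z)/(1+z)$ for $z\ge0$ and $(y-u)^2\le y^2-yu$, we bound the sum in (9) below by

$$J\,\bar\Phi(y-u+1/y)\ge c\,e^{yu/2}.$$

Student's density $f_\nu$ satisfies

$$f_\nu(z)\le\phi(z)e^{z^4/(4\nu)},\qquad\int_z^\infty f_\nu(t)\,dt\le\frac{\nu+z^2}{(\nu-1)z}f_\nu(z)\quad(z>0).$$

By (A), $y^4/\nu$ is bounded. Splitting (9) into the cases $\hat Y>y$, $0\le\hat Y\le y$, and $\hat Y<0$ bounds it by

$$\frac{Ce^{-\gamma y^2/2}}y+Ce^{-\gamma y^2/2}\int_0^ye^{\gamma yu}\exp(-ce^{yu/2})\,du+\exp(-ce^{y^2/2})\le\frac{C\epsilon}k.$$

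Here $k$ is large, and $C$ does not depend on $\epsilon$.

For sufficiently large finite variances, the selected index therefore exceeds $k/2$ with probability at least $1-C\epsilon$. The loss is then at least $(k/2-1)v\delta/h\ge c\,\epsilon^{1/\gamma}\Delta_k^{\rm fix}$. Rescaling $\epsilon$ completes the proof. $\square$

## B. PROOF OF THEOREM 2.2 FOR A SHUFFLED ORDER

In this appendix, means, scores, and benchmarks are measured in units of $\delta/h$.

### B.1 Upper bound

Fix $0<\epsilon<1/4$, and put

$$\beta^2=\frac{2(1-2\epsilon)\ln\ln k}\kappa,\qquad D=\frac{(1+\epsilon)\ln k}\beta,\qquad t=(\ln k)^{\epsilon/4}.$$

By symmetry and Lemma 2.5(c), $\mathbb Ee^{\beta(\theta_i-\mu_i)}\le(1+o(1))e^{\beta^2s_i^2/2}$. Dividing by $\mathbb Ee^{\beta(Y_i-\mu_i)}$ and using Lemma 2.5(a) and (b), we get for large $k$

$$\mathbb Ee^{\beta G_i}\le2e^{(\kappa+o(1))\beta^2/2}\le(\ln k)^{1-\epsilon}.\tag{10}$$

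We condition on all the $Y_i$, which leaves the $G_i$ independent and their laws unchanged. Let $Y^*=\max_iY_i$. We will show that, with probability $1-o(1)$, some configuration blocks at a level of at least $Y^*-D$.

*Choice of levels.* Let

$$n(q)=\#\{i:Y_i>q\},\qquad\Gamma(q)=\sum_i\min\{1,e^{\beta(Y_i-q)}\}.$$

For $q\le Y^*$ we have $1\le\Gamma(q)\le k$, and $-(\ln\Gamma)'=\beta(1-n/\Gamma)$ almost everywhere. Hence

$$\int_{Y^*-D}^{Y^*}\frac{n(q)}{\Gamma(q)}\,dq\ge D-\frac{\ln k}\beta=\frac{\epsilon\ln k}\beta.$$

Since $n/\Gamma\le1$, the set where $n/\Gamma\ge\epsilon/4$ has measure at least $\epsilon\ln k/(2\beta)$ in this interval. From that set, choose levels $q_1<\dots<q_J$ in $[Y^*-D,Y^*-t)$, at least $t$ apart, with

$$c\,\frac{\ln k}{\beta t}\le J\le\ln k.$$

In this appendix, $c$ may depend on $\epsilon$. Define

$$A_l=\{i:\theta_i>q_l\},\qquad B_l=\{i\in A_l:Y_i>q_l\},\qquad O_l=\{i:Y_i\le q_l,\ \theta_i>q_l+t\}.$$

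*Sizes of these sets.* The following three statements hold with probability $1-o(1)$.

1. For at least half of the levels, $|A_l|\le(\ln k)^{1-3\epsilon/4}n(q_l)$. By (10), $\mathbb E|A_l|\le(\ln k)^{1-\epsilon}\Gamma(q_l)$. Markov's inequality shows that each level violates the bound with probability $o(1)$, uniformly in $l$. A second application bounds the number of violations.

2. For every level, $|O_l|\le(\ln k)^{-3}n(q_l)$. By (10), $\mathbb E|O_l|\le e^{-\beta t}(\ln k)\Gamma(q_l)$, and $e^{-\beta t}$ is smaller than every power of $1/\ln k$. Apply Markov's inequality and a union bound.

3. For every level, $|B_l|\ge n(q_l)/t$. The index attaining $Y^*$ has $G_i\ge-t$ with probability $1-o(1)$, by (10) and symmetry. It then belongs to every $B_l$, which settles the levels with $n(q_l)\le t$. For the other levels, consider the $n$ largest $Y_i$. By Hoeffding's inequality, at least $n/4$ of them have $G_i\ge0$, simultaneously for all $n>t$, except with probability $\sum_{n>t}e^{-n/8}$.

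Condition on scores for which these statements hold. Discard the levels that violate statement 1, and renumber the rest. Only the order is now random.

*Finding a blocking configuration.* Let $i_l$ be the member of $A_l$ that is examined last. If $i_l\in B_l$, it blocks at level $q_l$. By statements 2 and 3, the probability that $i_l\in O_l$ for some $l$ is at most $Jt(\ln k)^{-3}=o(1)$.

It remains to bound the probability of $\bigcap_lH_l$, where $H_l=\{i_l\notin B_l\cup O_l\}$. On $H_l$ we have $\theta_{i_l}\le q_l+t$, so $i_l$ lies outside every $A_{l'}$ with $l'>l$. Consequently, the event $H_1\cap\dots\cap H_l$ is invariant under permuting the members of $A_{l+1}$ among their positions. Given that event, $i_{l+1}$ is uniform on $A_{l+1}$. Statements 1 and 3 now give

$$\Pr\Big(\bigcap_lH_l\Big)\le\prod_l\Big(1-\frac{|B_l|}{|A_l|}\Big)\le\exp\Big(-c\,\frac{(\ln k)^{\epsilon/4}}\beta\Big)\to0.$$

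By (3) and (4), the loss in the original units is at most $D\delta/h+1.5\delta$ with probability $1-o(1)$. Finally,

$$\frac{D\delta}h\sim\frac{1+\epsilon}{\sqrt{1-2\epsilon}}\,\Delta_k^{\rm rnd},$$

and $\epsilon$ is arbitrary.

### B.2 Lower bound, with and without sorting

Fix $0<\kappa'<\kappa$, and put

$$K=\lceil(\ln k)^2\rceil,\qquad m=\Big\lfloor\frac{\ln k}{\ln K}\Big\rfloor-1,\qquad d=\sqrt{2\kappa'\ln\ln k}.$$

Divide the configurations into classes $0,\dots,m$, where class $l$ has mean $-ld$. For $l<m$, class $l$ has $K^l$ members. Class $m$ contains the rest, of which there are at least $K^m$.

Let the common variance tend to infinity, and work with the limit in Lemma D.2. The sorted order then becomes a shuffled order, so one argument covers both. Generate the order from independent uniform arrival times on $[0,1]$.

Take $\pi_i$ in a class $l<m$. Given $\hat Y_i$, each member of class $l+1$ independently has a score above the benchmark of $\pi_i$ with some probability $p\ge\bar\Phi((\hat Y_i+d)^+)$. The conditional probability that none of those arriving after $\pi_i$ has such a score is at most

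$$\int_0^1(1-up)^{K^{l+1}}du\le\frac1{pK^{l+1}}.\tag{11}$$

By Lemma D.1, we may restrict to $V_i=1+o(1)$, at a total cost of $o(1)$ over all $i$. Given $V_i$, the variable $\hat Y_i$ is centered normal with variance $a^2=1/\gamma+o(1)$.

For any $w>1$, we have $1/\bar\Phi(z^+)\le Ce^{wz^2/2}$ for all real $z$. Choose $w$ so close to one that $wa^2<1$ and $w/(1-wa^2)\le1/\kappa'$ for large $k$. Then

$$\mathbb E[1/p\mid V_i]\le\frac C{\sqrt{1-wa^2}}\exp\Big(\frac{wd^2}{2(1-wa^2)}\Big)\le C\ln k.$$

Summing (11), the probability of selecting from a class $l<m$ is at most $Cm\ln k/K+o(1)$. This tends to zero because $m\sim\ln k/(2\ln\ln k)$. Otherwise the loss in the original units is

$$\frac{md\,\delta}h\sim\sqrt{\kappa'/\kappa}\;\Delta_k^{\rm rnd}.$$

Take the variance finite but sufficiently large for each $k$, and take $\kappa'$ close to $\kappa$. $\square$

## C. PROOFS FOR TSSD AND HN

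### C.1 Proof of Theorem 2.3

Take $\delta=1$, and let $\mathcal E$ be the event that

$$\min\{\theta_b,Y_b\}>\max\{\theta_w,Y_w\}\quad\text{for every }\pi_w\in\mathcal W.$$

On $\mathcal E$, KEEP makes a good selection in every order. To see this, suppose that $\pi_w\in\mathcal W$ is selected.

- If $\pi_w$ follows $\pi_b$, it faces a benchmark of at least $\min\{\theta_b,Y_b\}$ and loses, a contradiction.
- If $\pi_w$ precedes $\pi_b$, the benchmark is at most $\max\{\theta_w,Y_w\}$ once $\pi_w$ becomes the provisional best. No later challenger wins, so $\pi_b$ faces this same benchmark and wins, again a contradiction.

If $\mathcal B=\{\pi_b\}$, then REPLACE also selects $\pi_b$ on $\mathcal E$, since $\pi_b$ beats the earlier benchmark and no later challenger beats $Y_b$.

It remains to bound $\Pr(\mathcal E^c)$. Let

$$T=\frac Z{h\sqrt{V_1}}+\frac L{h^2V_1},\qquad T_0=\frac{Z'}{h\sqrt{V_2}},$$

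where $Z'$ is another independent standard normal variable. Write $p(x)=\Pr(T>x)$ and $p_0(x)=\Pr(T_0>x)$. By (1), $\eta(h)=\Pr(T+T_0>1)$.

For $x>0$, Lemma 2.5 gives

$$\Pr(\max\{\theta_i,Y_i\}>\mu_i+x)\le\Pr(\theta_i>\mu_i+x)+\Pr(Y_i>\mu_i+x,\ G_i<0)\le p(x)+\tfrac12p_0(x).$$

By symmetry, the same bound applies to $\Pr(\min\{\theta_i,Y_i\}<\mu_i-x)$. Hence, for $0<\epsilon<1/2$,

$$\Pr(\mathcal E^c)\le p(\epsilon)+\tfrac12p_0(\epsilon)+(k-1)\big\{p(1-\epsilon)+\tfrac12p_0(1-\epsilon)\big\}.\tag{12}$$

The right side does not depend on $\gamma$, the means, or the variances.

Let $a(x,v)=\Pr(Z/\sqrt v+L/v>x)$. Since $\mathbb Ee^{xL}=\pi x/\sin\pi x$ for $0<x<1$, Chernoff's bound gives

$$a(x,v)\le\frac{\pi x}{\sin\pi x}\,e^{-x^2v/2}\qquad(0<x<1).\tag{13}$$

*Part (ii).* Averaging (13) at $v=h^2V_1$ gives $p(x)\le C(1+x^2h^2/\nu)^{-\nu/2}$ for fixed $x\in(0,1)$. The same bound holds for $p_0$. Under (A), this bound is $k^{-2x^2+o(1)}$. With $\epsilon=0.2$, the right side of (12) therefore tends to zero.

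*Part (i).* Fix $\nu$. Since $\eta$ is positive and continuous, $h\to\infty$ as $k\to\infty$. Thus $T$ and $T_0$ tend to zero in probability.

The density of $V_1$ is $c_\nu v^{\nu/2-1}e^{-\nu v/2}$. For $x\ge1/2$, dominated convergence and (13) give

$$h^\nu p(x)\to A(x)=c_\nu\int_0^\infty a(x,v)\,v^{\nu/2-1}dv.$$

Likewise $h^\nu p_0(x)\to A_0(x)$, defined with $\bar\Phi(x\sqrt v)$ in place of $a(x,v)$. Both limits are finite, positive, and continuous in $x$.

For $0<u<1$, the events $\{T>1+u,\ |T_0|<u\}$ and $\{T_0>1+u,\ |T|<u\}$ are disjoint, and each implies $T+T_0>1$. Letting $h\to\infty$ and then $u\to0$ gives

$$\liminf h^\nu\eta(h)\ge A(1)+A_0(1).$$

Since $(k-1)\eta(h)\le\alpha$, the upper limit of the right side of (12) is at most

$$\alpha\,\frac{A(1-\epsilon)+\frac12A_0(1-\epsilon)}{A(1)+A_0(1)}.$$

This is less than $\alpha$ for small $\epsilon$. $\square$

### C.2 Proof of Theorem 3.1

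*Parts (i) and (ii).* Let $\mu_i=-(i-1)v\delta/g$ and $\sigma_i=\Sigma^i$. Let $\Sigma\to\infty$ with $k$ and $n_0$ fixed.

For $i<j$, we have $n_{ij}\sim g^2V_j\sigma_j^2/\delta^2$, whereas the Stage 1 means differ by $O_P(\sigma_j)$. Thus step 1 discards nothing, with probability tending to one. As in Section A.2, each $\pi_j$ with $j>i$ whose Stage 1 mean is below $\mu_j$ is examined after $\pi_i$.

When a provisional best $\pi_i$ faces such a $\pi_j$, it has at least $n_{ij}-n_0$ Stage 2 samples. This number is of larger order than $\sigma_i^2$, so $\tilde Y_i\to\mu_i$ in probability. Divide (2) by $n_{ij}$ and put $r=\lfloor tn_{ij}\rfloor$. The resulting process converges to

$$(\mu_j-\mu_i)t+\frac\delta{g\sqrt{V_j}}B_j(t),$$

and the boundaries converge to $\pm\delta(1-t)/2$. The Brownian motions $B_j$ are independent of one another and of the standardized Stage 1 data.

The argument of Lemma D.2, with $g$ in place of $h$, shows that these challenges are independent in the limit. The challenge of $\pi_j$ succeeds with limiting probability at least $\bar\Phi((j-i)v)$. Therefore

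$$\limsup_{\Sigma\to\infty}\Pr(\pi_i\text{ is selected})\le\exp\Big(-\frac12\sum_{j=1}^{k-i}\bar\Phi(jv)\Big).\tag{14}$$

For part (i), $g^2=50.37\ldots$, so $v=g/400<v_0=0.01775$. The configurations in $\mathcal B$ are those with $i\le400$, and each has $k-i\ge100$. Let $\Psi(x)=\int_x^\infty\bar\Phi(z)\,dz=\phi(x)-x\bar\Phi(x)$. Then

$$\sum_{j=1}^{100}\bar\Phi(jv)\ge\frac{\Psi(v_0)-\Psi(101v_0)}{v_0}>\frac{0.390-0.015}{0.01775}>21.$$

The probability of good selection thus has upper limit at most $400e^{-10.5}<0.012$. Any sufficiently large $\Sigma$ proves part (i).

For part (ii), take $v=1/(10\ln k)$. Since $\Psi(0)>0.39$, the sum in (14) exceeds $3.9\ln k$ for all $i\le k/2$ when $k$ is large. For suitable $\Sigma$, the selected index therefore exceeds $k/2$ with probability tending to one. The loss is then at least $(k/2-1)v\delta/g$, and $g=O(k^{1/\nu})$.

*Part (iii).* Take $\delta=1$ and $\gamma=(1+\rho)/2$. As $n_0\to\infty$ with $k$ fixed, $2g^2$ tends to

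$$h_*^2=-4\ln\big[2-2(1-\alpha)^{1/(k-1)}\big],$$

and $h_*^2\sim4\ln k$ as $k\to\infty$.

Give $k-1$ configurations the means of Section B.2, in units of $1/h_*$, and the standard deviation $\sigma=n_0$. Give the remaining configuration the mean $-n_0^{3/4}$ and the variance $\rho\sigma^2$. Let $n_0\to\infty$.

The Stage 1 means have errors of order $n_0^{1/2}$. Hence the special configuration is sorted last with probability tending to one, and the order of the others is asymptotically uniform. Every $n_{ij}$ is of order $n_0^2$, while $n_0|\bar X_i^{(n_0)}-\bar X_j^{(n_0)}|=O_P(n_0^{7/4})$. So step 1 discards nothing with probability tending to one, and the first term of (2) is negligible.

For two ordinary configurations, $n_{ij}\sim h_*^2\sigma^2$. For a pair that includes the special one, $n_{ij}\sim\gamma h_*^2\sigma^2$. Every ordinary provisional best therefore receives $(\gamma+o(1))h_*^2\sigma^2$ samples.

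By the same weak convergence as in Lemma D.2, the run over the ordinary configurations converges to the limit of REPLACE($\gamma$) in shuffled order, with $h=h_*$ and all $V_i=1$. The calculation in Section B.2 applies to this limit. For large $k$, it shows that the provisional best after the ordinary configurations is in $\mathcal W$ with probability greater than $1-\epsilon/2$. The special configuration is also in $\mathcal W$, so the last challenge cannot produce a good selection. $\square$

## D. TECHNICAL LEMMAS AND PROOFS

We use one elementary inequality twice. If $U$ is symmetric and independent of $Z$, then

$$\Pr(Z+U>x)\ge\bar\Phi(x)\qquad(x\ge0).\tag{15}$$

It follows from $\bar\Phi(x-u)+\bar\Phi(x+u)\ge2\bar\Phi(x)$.

**PROOF OF LEMMA 2.5.** Apart from ties, $\pi_i$ wins against $x$ if and only if there is an $r$ with $\bar X_i^{(r)}-W_i(r)>x$ and $\bar X_i^{(r')}+W_i(r')>x$ for all $n_0\le r'<r$. We may therefore take

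$$\theta_i=\max_{n_0\le r\le N_i}\min\Big\{\bar X_i^{(r)}-W_i(r),\ \min_{n_0\le r'<r}\big(\bar X_i^{(r')}+W_i(r')\big)\Big\}.$$

Adding a constant to all samples adds it to $\theta_i$. Negating all samples negates $\theta_i$, because this exchanges winning against $x$ with losing against $-x$.

The sequence $(\bar X_i^{(r)})_{r\ge n_0}$ is independent of $S_i^2$. Part (a) follows, with $\gamma_i=\lceil\gamma N_i\rceil/\max\{n_0,n_i\}$.

Given $S_i^2$, the variable $G_i$ is an odd function of the differences $\bar X_i^{(r)}-Y_i$ for $r\le N_i$. These are centered, jointly normal with $Y_i$, and uncorrelated with it. This proves (b).

For (c), first suppose $n_i\le n_0$. Then $\theta_i=\bar X_i^{(n_0)}$, and (15) gives the claim.

Otherwise, take $x>0$ and embed $r(\bar X_i^{(r)}-\mu_i-s_ix)$, for $r\ge n_0$, in a Brownian motion with negative drift. Monitoring this process continuously from time zero stops it no later than the discrete test does. By Lemma 2.4 with $c=h\sqrt{V_i}/2$, the continuous test exits upward with exactly the probability on the right side of (c).

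The discrete test exits upward with no greater probability, as in [Jennison et al. 1982]. To see this, give equal prior weight to the actual drift and its negative. Both tests decide for the sign that has the larger posterior probability when they stop. By symmetry, the error probability of either test is $\mathbb E\min\{P,1-P\}$ at its stopping time, where $P$ is the posterior martingale. The process $\min\{P,1-P\}$ is a bounded supermartingale, so later stopping cannot increase the error. The case $x=0$ follows by letting $x\downarrow0$. $\square$

**LEMMA D.1.** *Under (A), $\Pr(|V_1-1|>(\ln k)^{-1/4})=o(1/k)$ and $h^2\sim4\ln k$.*

**PROOF.** The first claim follows from $\Pr(|V_1-1|>u)\le2e^{-\nu u^2/8}$ for $0<u<1$.

Now condition on values $V_1,V_2=1+o(1)$, and consider the event in (1) at an arbitrary parameter $\tilde h$. Requiring $L\ge0$ bounds its probability below by $\frac12\bar\Phi((1+o(1))\tilde h/\sqrt2)$. Chernoff's bound with parameter $\tilde h^2V_1/2$ bounds it above by $\frac\pi2e^{-(1/4+o(1))\tilde h^2}$.

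Thus, for each $\epsilon>0$ and large $k$, we have $\eta(\tilde h)>\alpha/(k-1)$ whenever $\tilde h^2\le(4-\epsilon)\ln k$, and $\eta(\tilde h)<\alpha/(k-1)$ at $\tilde h^2=(4+\epsilon)\ln k$. $\square$

**LEMMA D.2.** *Fix $k$, $n_0$, $\gamma$, and the means, and let every $\sigma_i\to\infty$. The pairs $\frac h\delta(Y_i-\mu_i,\ \theta_i-\mu_i)$ converge in distribution to i.i.d. pairs $(\hat Y_i,\hat T_i)$. The convergence is joint with the standardized Stage 1 means, and the limits are independent of them. Given $V_i$, the variable $\hat Y_i$ is centered normal with variance $1/(\gamma V_i)$, and $\hat T_i$ is distributed as $Z/\sqrt{V_i}+L/(hV_i)$. Moreover,*

$$\Pr(\hat T_i>x)\ge\bar\Phi(x^+)\quad\text{for all real }x.$$

**PROOF.** Condition on the standardized Stage 1 data. Then $n_i\to\infty$, and the contribution of Stage 1 to the partial sums is $O(\sigma_i)=o(n_i)$. The centered sum of the first $\lfloor tn_i\rfloor$ samples, divided by $n_i$, converges as a process to $\delta B_i(t)/(h\sqrt{V_i})$. The Brownian motions $B_i$ are independent, and their law does not depend on the conditioning. Evaluating at $t=\gamma$ gives $\hat Y_i$.

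The test boundaries converge to $\pm\delta(1-t)/2$. Brownian motion almost surely crosses an edge as soon as it touches it, and almost surely does not exit at the apex. Exit through the upper edge is therefore a continuity set. For each $x$, the indicator of $\theta_i>x$ thus converges jointly with $Y_i$, which gives convergence of the pair. Lemma 2.4 identifies the law of $\hat T_i$.

For $x\ge0$, (15) gives $\Pr(\hat T_i>x)\ge\mathbb E\bar\Phi(x\sqrt{V_i})$. The function $v\mapsto\bar\Phi(x\sqrt v)$ is convex and $\mathbb EV_i=1$, so Jensen's inequality bounds this below by $\bar\Phi(x)$. For $x<0$, symmetry gives the lower bound $1/2$. $\square$
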